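# A Rockafellar–Minty theorem for potential systems of variational inequalities and proximal cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0\le\kappa<1$ we characterize, by inequalities on the graph alone, the monotone operators obtained from one convex function by feeding a hidden variable back through a $\kappa$-contraction. The case $\kappa=0$ is Rockafellar's theorem, and Minty's extension theorem holds in every class. If the Hilbert space may be enlarged, forced cycles of $m$ proximal mappings produce exactly the class $\kappa=\cos(\pi/m)$. The Ceng–Wang–Yao system with convex potentials and normalized step sum $s<4$ lies in the class $\kappa=\sqrt s/2$, and it produces every bounded relation of every smaller class. For gradient data and the usual step range, we also obtain the minimum norm solution from convex minimizations whose regularization may decay geometrically.

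*Keywords:* System of variational inequalities, cyclic monotonicity, sector condition, proximal cycle, minimum norm.

*2020 MSC:* 47H05, 47H09, 47J20, 90C25.

## 1. Introduction

The theory of variational inequalities goes back to Stampacchia [19]. A single inequality whose operator is the gradient of a convex function is a minimization problem. A coupled system of such inequalities generally is not, although it is built from convex functions alone. This paper determines which monotone problems such systems can express.

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A set-valued operator is identified with its graph and called a relation.

**Definition 1.1.** A mapping $F$ is $\zeta$-inverse strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ for all $x,y$. For $0\le\kappa<1$, a $\kappa$-contraction is a $\kappa$-Lipschitz mapping.

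**Definition 1.2.** A relation $A\subset H\times H$ is $n$-cyclically monotone if $\sum_{j=1}^n\langle p_j,x_j-x_{j+1}\rangle\ge0$ whenever $(x_j,p_j)\in A$ and $x_{n+1}=x_1$. It is monotone if this holds for $n=2$, and cyclically monotone if it holds for all $n$.

Extending a problem of Verma [21], Ceng, Wang and Yao [10] sought $x,y\in C$ with

$$
\begin{cases}
\langle\eta Fy+x-y,\ z-x\rangle\ge0, & \forall z\in C,\\
\langle\xi Gx+y-x,\ z-y\rangle\ge0, & \forall z\in C,
\end{cases}\tag{SVI}
$$

where $\eta,\xi>0$ and $F,G$ are $\zeta$- and $\delta$-inverse strongly monotone. The set $\Omega$ of solutions $x$ is the fixed point set of $U=P_C(I-\eta F)P_C(I-\xi G)$. For $\eta<2\zeta$, $\xi<2\delta$ and a nonexpansive mapping $N$, Liu, Yao, Liou and Zhu [14] reached the minimum norm point of a nonempty set $Fix(N)\cap\Omega$ by the implicit scheme

$$x^t=NP_C[(1-t)Ux^t],\qquad t\to0^+.\tag{1.1}$$

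They also gave an explicit version, with parameters $t_n\to0$ and $\sum t_n=\infty$.

A closely related system describes the cycles of $m$ projections. Two-set cycles minimize a distance. For $m\ge3$, Baillon, Combettes and Cominetti [5] proved that no functional independent of the sets has the cycles as its minimizers. This leaves open what replaces convex minimization, both for cycles and for (SVI).

Solution sets cannot answer this question, since every closed convex set is a set of minimizers. However, regularization methods such as (1.1) solve perturbed systems, and the dependence of the solution on the perturbation carries much more information.

**Definition 1.3.** We call (SVI) a *potential system* if $F=\nabla f$ and $G=\nabla g$, where $f,g$ are convex on the whole space and the gradients are $1/\zeta$- and $1/\delta$-Lipschitz. Put

$$a=\eta/\zeta,\qquad b=\xi/\delta,\qquad s=a+b .$$

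The *reduced operator* $S$ is the set of pairs $(x,p)$ with $x\in C$ such that, for some $y\in C$,

$$\langle\eta Fy+x-y-p,\ z-x\rangle\ge0,\qquad\langle\xi Gx+y-x,\ z-y\rangle\ge0,\qquad\forall z\in C.\tag{1.2}$$

Thus $\Omega=S^{-1}(0)$. If $S$ is any relation on a Hilbert space $\widetilde H\supset H$, its *response* on $H$ is
$$\{(P_HX,p):(X,p)\in S,\ p\in H\}.$$

**Definition 1.4.** A *flow* is a nonnegative $n\times n$ matrix $\mu$ with $\sum_k\mu_{jk}=\sum_k\mu_{kj}$ for every $j$. For families $p=(p_j)$ and $x=(x_j)$ in a Hilbert space, write
$$[p,x]_\mu=\sum_{j,k}\mu_{jk}\langle p_j,x_j-x_k\rangle .$$
For $0\le\kappa\le1$, the flow is *$\kappa$-admissible* if

$$2\kappa[u,v]_\mu\le[u,u]_\mu+[v,v]_\mu,\qquad\forall u,v\in\mathbb R^n.\tag{1.3}$$

The class $\mathcal M_\kappa$ consists of the relations $A$ such that $[p,x]_\mu\ge0$ for all finite families $(x_j,p_j)\in A$ and all $\kappa$-admissible flows.

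Condition (1.3) is the sector condition, with constant $1/\kappa$, from the theory of nonsymmetric Dirichlet forms [15]. The classes increase from the cyclically monotone relations ($\kappa=0$) to the monotone relations ($\kappa=1$). We prove the following.

* For $\kappa<1$, the members of $\mathcal M_\kappa$ are exactly the subsets of the operators built from a convex function and a $\kappa$-contraction of a hidden variable. These operators are maximal monotone (Theorem 3.1).
* A bounded relation belongs to $\mathcal M_\kappa$, $\kappa<1$, if and only if it lies in the response of a potential system for every choice of parameters with $4\kappa^2<s<4$. For $\kappa>0$ the endpoint $s=4\kappa^2$ cannot be included (Theorem 3.2).
* An arbitrary relation lies in the response of a forced cycle of $m\ge2$ proximal mappings if and only if it belongs to $\mathcal M_{\cos(\pi/m)}$ (Theorem 3.3).
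* No test on a bounded number of points decides membership when $\kappa<1$ (Proposition 3.5).
* Consider a potential system with $a,b<2$, and suppose that $I-N$ is a gradient. Then the minimum norm problem of [14] is solved by successive convex minimizations with $t_n=q^n$, for any $q\in(s/4,1)$ (Theorem 3.6).

The closest earlier results are the two endpoints: Rockafellar's characterization of subdifferentials [18] and Minty's theorem [16]. The classical classes between them are the $n$-cyclically monotone and the angle-bounded operators [4, 6]. A maximal $3$-cyclically monotone operator, however, need not be maximal monotone [7]. Representations by saddle functions and by Hamiltonians of several variables appear in [13, 11], and decompositions without hidden variables in [4, 9]. Recent work approximates nonexpansive mappings by long chains of proximal steps [12, 17], whereas our number of steps is fixed and our representation is exact.

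Several tools are borrowed. Testing a nonlinearity against matrices of flow type is an idea from stability theory [22]. The separation argument for Gram matrices is modeled on realization theorems in operator theory [1] and on performance estimation [20]. Turning a cycle problem into a convex one by a data-dependent shift is related to the difference vectors of [3].

## 2. Preliminaries

A complex Hilbert space has an inner product $(\cdot|\cdot)$, linear in the first variable. We regard it as a real space with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot|\cdot)$. We always put $\alpha=\arcsin\kappa$, and we omit the subscript $\mu$ when the flow is clear.

**Lemma 2.1** (see [8]).

(i) *For a proper lower semicontinuous convex function $h$, $x=\operatorname{prox}_hy$ if and only if $y-x\in\partial h(x)$. The mapping $\operatorname{prox}_h$ is everywhere defined and nonexpansive.*

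(ii) *A monotone relation $A$ is maximal monotone if and only if $I+A$ is surjective. In that case $(I+A)^{-1}$ is nonexpansive.*

(iii) *If $f$ is convex on $H$ and $\nabla f$ is $1/\zeta$-Lipschitz, then*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\zeta2\|\nabla f(x)-\nabla f(y)\|^2 .$$
*In particular, $\nabla f$ is $\zeta$-inverse strongly monotone.*

(iv) *If $T:H\to H$ is nonexpansive, then $I-T$ is $\frac12$-inverse strongly monotone and $Fix(T)$ is closed and convex. Moreover, $x^n\rightharpoonup x$ and $x^n-Tx^n\to0$ imply $Tx=x$.*

**Lemma 2.2.** *Let $\mu$ be a flow.*

(i) *$[u,u]=\frac12\sum\mu_{jk}\|u_j-u_k\|^2$. Adding a constant to either family does not change $[p,x]$.*

(ii) *If $p_j\in\partial h(x_j)$, then $[p,x]\ge0$. If $h$ is convex with a $1/\zeta$-Lipschitz gradient, then $[p,x]\ge\zeta[p,p]$.*

(iii) *If $\mu$ is $\kappa$-admissible, then (1.3) holds for families in any Hilbert space, and $[Rw,w]\le[w,w]$ for every $\kappa$-Lipschitz mapping $R$.*

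(iv) *For $\kappa<1$, $\mu$ is $\kappa$-admissible if and only if $[e^{i\alpha}z,z]\ge0$ for all $z\in\mathbb C^n$. In that case $[\beta w,w]\ge0$ for every family $w$ in a complex Hilbert space and every $\beta$ with $|\arg\beta|\le\alpha$.*

*Proof.* For any numbers $\varphi_j$ we have $\sum\mu_{jk}(\varphi_j-\varphi_k)=0$. This gives (i). It also gives (ii), on summing the subgradient inequality or Lemma 2.1(iii).

For (iii), sum (1.3) over orthonormal coordinates. By (i), $[Rw,Rw]\le\kappa^2[w,w]$. If $\kappa>0$, apply (1.3) to $Rw/\kappa$ and $w$. If $\kappa=0$, then $Rw$ is constant and $[Rw,w]=0$.

For (iv), the mapping $(u,v)\mapsto z=v-\kappa u+i(\cos\alpha)u$ is a bijection from $\mathbb R^n\times\mathbb R^n$ onto $\mathbb C^n$. Expansion gives
$$[e^{i\alpha}z,z]=\cos\alpha\,\big([u,u]+[v,v]-2\kappa[u,v]\big),$$
which proves the equivalence. Conjugating $z$ replaces $\alpha$ by $-\alpha$. Taking nonnegative combinations and summing over coordinates gives the last assertion. □

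Every flow is $0$-admissible and is a nonnegative combination of cycles. So $\mathcal M_0$ is the class of cyclically monotone relations. For $\kappa=1$ and $v=u+h$, (1.3) reads $[h,h]+[h,u]-[u,h]\ge0$. This holds for all $u,h$ exactly when $\mu$ is symmetric. So $\mathcal M_1$ is the class of monotone relations.

The classes increase with $\kappa$, because the right side of (1.3) is nonnegative. Each class is closed under sums, positive multiples and taking responses.

**Lemma 2.3.** *For $\kappa<1$ we have $\mathcal M_\kappa=\bigcap_{\kappa'>\kappa}\mathcal M_{\kappa'}$.*

*Proof.* Add $\varepsilon>0$ to every entry of a $\kappa$-admissible flow. For the new flow, $[e^{i\alpha}z,z]\ge\varepsilon n\cos\alpha\sum|z_j|^2$ whenever $\sum z_j=0$. By Lemma 2.2(i), (iv) and continuity in $\alpha$, it is $\kappa'$-admissible for some $\kappa'>\kappa$. Test a relation in the intersection against this flow and let $\varepsilon\to0$. □

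**Lemma 2.4.** *Let $\kappa<1$.*

(i) *A flow $\mu_{jk}=\nu(k-j)$ on $\mathbb Z_n$ is $\kappa$-admissible if and only if $\operatorname{Re}(e^{i\alpha}\lambda_l)\ge0$ for all $l$, where $\lambda_l=\sum_r\nu(r)(1-e^{-2\pi ilr/n})$.*

(ii) *If $\kappa>0$, there are $n\ge3$ and a $\kappa$-admissible flow on $\mathbb Z_n$, positive exactly at the pairs $(j,j\pm1)$, such that $[e^{i\alpha}z,z]=0$ for $z_j=e^{2\pi ij/n}$.*

(iii) *The rotation of the closed unit disc through an angle $\theta\in[0,\pi/2)$ belongs to $\mathcal M_\kappa$ if and only if $\sin\theta\le\kappa$.*

*Proof.* If $z_j=n^{-1/2}\sum_l\hat z_le^{2\pi ilj/n}$, then $[\beta z,z]=\sum_l\operatorname{Re}(\beta\lambda_l)|\hat z_l|^2$. This proves (i).

Take $\nu(1)=1+\tau$ and $\nu(-1)=\tau$ with $\tau\ge0$, and let the other values be zero. Then
$$\lambda_l=(1+2\tau)\big(1-\cos\tfrac{2\pi l}n\big)+i\sin\tfrac{2\pi l}n .$$
The flow is therefore admissible exactly when $\tan\alpha\le(1+2\tau)\tan(\pi/n)$, and the decisive mode is $l=1$. For (ii), choose $n$ large and $\tau>0$ so that equality holds.

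For (iii), if $\theta\le\alpha$, use Lemma 2.2(iv). If $\theta>\alpha$, choose $n,\tau$ with $\tan\alpha\le(1+2\tau)\tan(\pi/n)<\tan\theta$. The flow is then admissible, while $[e^{i\theta}z,z]<0$ for $z_j=e^{2\pi ij/n}$. □

**Lemma 2.5.** *Let $a,b>0$, $\kappa<1$ and $4\kappa^2<s=a+b$. There are Hermitian $2\times2$ matrices $0\le P\le aI$ and $0\le Q\le bI$, and vectors $\mathbf x,\mathbf y\in\mathbb C^2$, such that*
$$(\mathbf x-Q\mathbf x-\mathbf y\,|\,\mathbf y)=0$$
*and $\beta:=(\mathbf x-\mathbf y+P\mathbf y\,|\,\mathbf x)$ is a positive multiple of $e^{i\alpha}$.*

*Proof.* Let $\varepsilon>0$, $|\psi|\le\pi/2$ and $c=\sqrt s\,e^{-i(\alpha+\psi)}$. Let $P/a$ and $Q/b$ be the orthogonal projections onto the lines spanned by $(\varepsilon,1)$ and $(-\varepsilon(1+\bar c),1)$, respectively. Put $\mathbf x=(1,\varepsilon c)$, and let $\mathbf y$ be the projection of $\mathbf x-Q\mathbf x$ onto the first axis. The orthogonality relation then holds.

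Uniformly in $\psi$,
$$Q\mathbf x=\big(b\varepsilon^2(1+\bar c),\,-b\varepsilon\big)+O(\varepsilon^3),\qquad P\mathbf y=(a\varepsilon^2,\,a\varepsilon)+O(\varepsilon^3).$$
Hence $\beta=\varepsilon^2(s+s\bar c+|c|^2)+O(\varepsilon^3)$, that is,
$$\frac{e^{-i\alpha}\beta}{s\varepsilon^2}=2e^{-i\alpha}+\sqrt s\,e^{i\psi}+O(\varepsilon).$$
For small $\varepsilon$, the real part is positive for all $\psi$. The imaginary part is $-2\kappa+\sqrt s\sin\psi+O(\varepsilon)$. It is continuous in $\psi$ and has opposite signs at $\psi=\pm\pi/2$, so it vanishes for some $\psi$. □

## 3. Main results

Let $K$ be a Hilbert space, let $\Phi$ be a proper lower semicontinuous convex function on $H\times K$, and let $R:K\to K$ be a $\kappa$-contraction. Define

$$A_{\Phi,R}=\{(x,p):(p,\ Rw-w)\in\partial\Phi(x,w)\text{ for some }w\in K\}.\tag{3.1}$$

Equivalently, $(x,w)$ minimizes the convex function
$$(x',w')\mapsto\Phi(x',w')-\langle p,x'\rangle+\tfrac12\|w'-Rw\|^2 .$$

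**Theorem 3.1.** *Let $0\le\kappa<1$, let $A=\{(x_j,p_j):j\in J\}\subset H\times H$ be nonempty, and let $\beta$ be any positive multiple of $e^{i\alpha}$. The following are equivalent.*

(i) *$A\in\mathcal M_\kappa$.*

(ii) *There are real numbers $\varphi_j$ and vectors $w_j$ in a complex Hilbert space such that*
$$\varphi_k\ge\varphi_j+\langle p_j,x_k-x_j\rangle-\langle\beta w_j,w_k-w_j\rangle,\qquad\forall j,k\in J.\tag{3.2}$$

(iii) *$A\subset A_{\Phi,R}$ for some $K$, some $\Phi$ and some $\kappa$-contraction $R$.*

*If $A$ is bounded, the families in (ii) can be taken bounded. Every $A_{\Phi,R}$ is maximal monotone. Consequently the maximal members of $\mathcal M_\kappa$ are exactly the operators (3.1), and every member has a maximal monotone extension within $\mathcal M_\kappa$.*

*Proof.* We begin with (i)$\Rightarrow$(ii) for a finite set $J$ with $n$ elements. Let $\mathcal K$ be the set of arrays $c\in\mathbb R^{J\times J}$ for which there are real numbers $\varphi_j$ and vectors $w_j$ in some complex Hilbert space with

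$$c_{jk}\ge\varphi_j-\varphi_k+\langle\beta w_j,w_j-w_k\rangle,\qquad\forall j,k.\tag{3.3}$$

Scaling and direct sums show that $\mathcal K$ is a convex cone.

To see that it is closed, fix $o\in J$. Translating all $w_j$ by one vector changes the last term of (3.3) by an expression of the form $\varphi'_j-\varphi'_k$. So we may assume $w_o=0$ and $\varphi_o=0$. The pairs $(o,j)$ and $(j,o)$ then give
$$-c_{oj}\le\varphi_j\le c_{jo}-(\operatorname{Re}\beta)\|w_j\|^2 .$$
Since $\operatorname{Re}\beta>0$, it follows that

$$|\varphi_j|\le M_j,\qquad\|w_j\|^2\le M_j/\operatorname{Re}\beta,\qquad\text{where }M_j=|c_{jo}|+|c_{oj}|.\tag{3.4}$$

The $w_j$ may be taken in $\mathbb C^n$, so (3.4) and compactness show that $\mathcal K$ is closed.

Now put $c_{jk}=\langle p_j,x_j-x_k\rangle$. For this array, (3.3) is (3.2). Suppose that $c\notin\mathcal K$. By separation there is a matrix $\mu$ with
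$$\sum\mu_{jk}c_{jk}<0\le\sum\mu_{jk}c'_{jk},\qquad\forall c'\in\mathcal K.$$
The cone contains all nonnegative arrays, so $\mu\ge0$. It contains all arrays $\varphi_j-\varphi_k$, so $\mu$ is a flow. It contains all arrays $\langle\beta z_j,z_j-z_k\rangle$ with $z\in\mathbb C^n$, so $\mu$ is $\kappa$-admissible by Lemma 2.2(iv). Thus $[p,x]_\mu<0$ contradicts (i).

Next let $J$ be arbitrary, and fix $o\in J$. The inequalities (3.2) involve only the numbers $\varphi_j$ and $g_{jk}=(w_j|w_k)$. Consider the compact product space defined by
$$|\varphi_j|\le M_j,\qquad|g_{jk}|\le\sqrt{M_jM_k}/\operatorname{Re}\beta .$$
For a finite set $J'\ni o$, take the points of this space for which $(g_{jk})_{j,k\in J'}$ is Hermitian positive semidefinite and (3.2) holds on $J'$. These sets are closed, they are nonempty by the finite case, and they decrease as $J'$ grows. Hence they have a common point. Its kernel $g$ is positive semidefinite, so it is the Gram kernel of a family $(w_j)$ in a complex Hilbert space. This proves (ii). The bounds (3.4) persist, which gives the assertion for bounded $A$.

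For (ii)$\Rightarrow$(iii), rescale the $w_j$ so that $\beta=(\cos\alpha)e^{i\alpha}$. Then $|1-\beta|=\kappa$, and $Rw=(1-\beta)w$ is a $\kappa$-contraction. Following Rockafellar [18], put
$$\Phi(x,w)=\sup_j\big\{\varphi_j+\langle p_j,x-x_j\rangle-\langle\beta w_j,w-w_j\rangle\big\}.$$
For any $\beta$ for which (3.2) holds, this formula gives $\Phi(x_j,w_j)=\varphi_j$ and

$$(p_j,-\beta w_j)\in\partial\Phi(x_j,w_j).\tag{3.5}$$

Hence $A\subset A_{\Phi,R}$.

For (iii)$\Rightarrow$(i), take finitely many points of $A_{\Phi,R}$ with their hidden variables, and take a $\kappa$-admissible flow. Lemma 2.2(ii), (iii) gives $[p,x]\ge[w,w]-[Rw,w]\ge0$. So $A_{\Phi,R}\in\mathcal M_\kappa$.

It remains to prove maximality. Let $y\in H$. The mapping that sends $w$ to the second component of $\operatorname{prox}_\Phi(y,Rw)$ is a contraction. At its fixed point we have $(x,w)=\operatorname{prox}_\Phi(y,Rw)$ for some $x$, which means $(x,y-x)\in A_{\Phi,R}$. By Lemma 2.1(ii), $A_{\Phi,R}$ is maximal monotone. □

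For finite $A$, (3.2) is linear in $\varphi$ and in the Gram matrix of $w$. Membership in $\mathcal M_\kappa$ is therefore a semidefinite feasibility problem.

We now show that the two inequalities of (SVI) run through all these classes as the steps vary.

**Theorem 3.2.** *Fix $\eta,\xi,\zeta,\delta>0$ with $s=\eta/\zeta+\xi/\delta<4$, and consider potential systems with these parameters.*

(i) *Their reduced operators and responses belong to $\mathcal M_{\sqrt s/2}$.*

(ii) *Let $\kappa<\sqrt s/2$. Every bounded relation $A\in\mathcal M_\kappa$ on $H$ lies in the response of such a system on a larger Hilbert space, with $C$ bounded and $f,g$ quadratic. If $A_0\in\mathcal M_\kappa$ is maximal monotone and $r>0$, some such response coincides with $A_0$ on $\{(x,p):\|x+p\|\le r\}$.*

(iii) *The constant in (i) cannot be lowered, and (ii) is false for $\kappa=\sqrt s/2$.*

*In particular, for $\kappa<1$, a bounded relation belongs to $\mathcal M_\kappa$ if and only if it lies in the response of a potential system for every choice of parameters with $4\kappa^2<s<4$.*

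*Proof.* (i) Take finitely many solutions $(x_j,y_j,p_j)$ of (1.2), and put
$$u_j=\eta Fy_j,\qquad v_j=\xi Gx_j,\qquad d_j=x_j-y_j,\qquad e_j=u_j-v_j .$$
Let $\mu$ be any flow. Test the two inequalities for the index $j$ at $x_k$ and $y_k$, respectively, and sum against $\mu$. Together with Lemma 2.2(ii), this gives

$$[p,x]\ge[u+d,x],\qquad[d,y]\ge[v,y],\qquad[u,y]\ge\frac{[u,u]}a,\qquad[v,x]\ge\frac{[v,v]}b.\tag{3.6}$$

Since $x=y+d$, we obtain

$$
\begin{aligned}
[p,x]&\ge[u,y]+[v,x]+[e,d]+[d,d]\\
&\ge\frac{[e,e]}s+[e,d]+[d,d]+\frac{[bu+av,\,bu+av]}{abs}.
\end{aligned}\tag{3.7}
$$

Suppose that $\mu$ is $(\sqrt s/2)$-admissible. Then (1.3), applied to $-e/\sqrt s$ and $d$, says that the first three terms on the last line have a nonnegative sum. The fourth term is nonnegative too. Hence $[p,x]\ge0$.

(ii) We may assume that $A$ is nonempty. Take $P,Q,\mathbf x,\mathbf y,\beta$ from Lemma 2.5. For this $\beta$, Theorem 3.1 gives a complex Hilbert space $K$ and bounded families $\varphi_j$, $w_j$ satisfying (3.2).

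For $\mathbf c\in\mathbb C^2$ and $w\in K$, write $\mathbf cw=(c_1w,c_2w)\in K^2$. Then $\langle\mathbf cw,\mathbf c'w'\rangle=\langle(\mathbf c|\mathbf c')w,w'\rangle$, and $P,Q$ act on $K^2$ with the same bounds as on $\mathbb C^2$. In $\widetilde H=H\times K^2\times\mathbb R\times\mathbb R$ put
$$X_j=(x_j,\ \mathbf xw_j,\ \varphi_j,\ 0),\qquad Y_j=(x_j,\ \mathbf yw_j,\ \varphi_j,\ 1).$$
Let $C$ be the closed convex hull of all these points. It is bounded. For a constant $M$ to be chosen, define
$$\eta F(x,z,t,t')=(0,\ Pz,\ 1,\ M+1),\qquad\xi G(x,z,t,t')=(0,\ Qz,\ 0,\ -M-1).$$
Then $F$ and $G$ are gradients of convex quadratic functions, with Lipschitz constants at most $a/\eta=1/\zeta$ and $b/\xi=1/\delta$.

We claim that $(X_j,Y_j,p_j)$ solves (1.2). This means that the vectors
$$
\begin{aligned}
n_j&=p_j-\eta FY_j-X_j+Y_j=\big(p_j,\ -(\mathbf x-\mathbf y+P\mathbf y)w_j,\ -1,\ -M\big),\\
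n'_j&=X_j-Y_j-\xi GX_j=\big(0,\ (\mathbf x-Q\mathbf x-\mathbf y)w_j,\ 0,\ M\big)
\end{aligned}
$$
are outer normals to $C$ at $X_j$ and $Y_j$, respectively. By Lemma 2.5 and (3.2),
$$
\begin{aligned}
\langle n_j,X_k-X_j\rangle&=\langle p_j,x_k-x_j\rangle-\langle\beta w_j,w_k-w_j\rangle-\varphi_k+\varphi_j\le0,\\
\langle n'_j,Y_k-Y_j\rangle&=0 .
\end{aligned}
$$
Both $\langle n_j,Y_k-X_k\rangle$ and $\langle n'_j,X_k-Y_k\rangle$ are at most $c_0\sup_l\|w_l\|^2-M$, where $c_0$ depends only on the data of Lemma 2.5. Choose $M$ so that this bound is negative. Adding gives $\langle n_j,Y_k-X_j\rangle\le0$ and $\langle n'_j,X_k-Y_j\rangle\le0$. The normal inequalities thus hold at all the generators of $C$, and hence on $C$. Since $P_HX_j=x_j$, the response contains $A$.

For the second assertion take $A=\{(x,p)\in A_0:\|x+p\|\le r\}$, which is bounded by Lemma 2.1(ii). Let $(x,p)$ lie in the response, with $\|x+p\|\le r$. There is $(x',p')\in A$ with $x'+p'=x+p$. The response is monotone by (i), so
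$$0\le\langle p-p',x-x'\rangle=-\|x-x'\|^2 .$$
Therefore $(x,p)=(x',p')\in A_0$.

(iii) By (ii), every rotation of the disc through an angle $\theta\in[0,\pi/2)$ with $\sin\theta<\sqrt s/2$ lies in a response. Lemma 2.4(iii) then shows that the constant in (i) is optimal.

Now let $\kappa=\sqrt s/2$, and suppose that a response contains a positive multiple of the rotation of the disc through $\alpha$. Take $\mu$ and $z_j$ from Lemma 2.4(ii), and take corresponding solutions $(x_j,y_j,p_j)$ of (1.2) with $P_Hx_j=z_j$. Then $[p,x]_\mu=0$. So all four inequalities (3.6) are equalities, and $bu_j+av_j$ does not depend on $j$.

Each inequality in (3.6) is a $\mu$-weighted sum of inequalities for the pairs $(j,k)$. The transposed flow $\mu^{\top}$ has the same support as $\mu$, so equality holds for $\mu^\top$ as well. Up to constants, $u=ae/s$ and $v=-be/s$. For both flows we therefore have $[e,y]=[e,e]/s$ and $[e,x]=-[e,e]/s$, and (3.7) becomes
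$$[p,x]=[d,d]-[e,e]/s .$$
The right side is the same for $\mu$ and $\mu^\top$. Hence
$$0=[p,x]_\mu+[p,x]_{\mu^\top}=\sum\mu_{jk}\langle p_j-p_k,z_j-z_k\rangle .$$
This is impossible, because $\cos\alpha>0$.

The final equivalence follows from (i), (ii) and Lemma 2.3. □

For proximal cycles the endpoint is attained, and boundedness is not needed. Given proper lower semicontinuous convex functions $h_l$, $l\in\mathbb Z_m$, consider the forced cycles

$$z^l=\operatorname{prox}_{h_l}(z^{l-1}+p),\qquad l\in\mathbb Z_m.\tag{3.8}$$

The set of all resulting pairs $\big(\frac1m\sum_lz^l,\ p\big)$ is called an *$m$-cycle relation*.

**Theorem 3.3.** *Let $m\ge2$. A relation $A$ on $H$ lies in the response of an $m$-cycle relation on some Hilbert space $\widetilde H\supset H$ if and only if $A\in\mathcal M_{\cos(\pi/m)}$. If such an $A$ is maximal monotone, it equals that response.*

*Proof.* Here $\alpha=\pi/2-\pi/m$. Put $\omega=e^{2\pi i/m}$. For $1\le r\le m-1$, the number $1-\omega^{-r}$ has argument $\pi/2-\pi r/m\in[-\alpha,\alpha]$.

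Take finitely many solutions $(z_j^l,p_j)$ of (3.8), with means $\bar z_j$, and take an admissible flow. Since $p_j+z_j^{l-1}-z_j^l\in\partial h_l(z_j^l)$, Lemma 2.2(ii) gives
$$m[p,\bar z]\ge\sum_l[z^l-z^{l-1},z^l].$$
In the complexification of $\widetilde H$, write $z^l=m^{-1/2}\sum_r\omega^{lr}\hat z^r$. By Parseval's identity the right side equals $\sum_r[(1-\omega^{-r})\hat z^r,\hat z^r]$. This is nonnegative by Lemma 2.2(iv), which proves necessity.

Conversely, let $A\in\mathcal M_{\cos(\pi/m)}$ be nonempty. Take $\Phi$ and $w_j$ satisfying (3.5) with $\beta=1-\omega^{-1}$. On $H\times K$ put
$$h_l(x,w)=\Phi(x,\omega^{-l}w),\qquad z_j^l=(x_j,\omega^lw_j).$$
Then $\partial h_l(z^l_j)$ contains
$$(p_j,-\omega^l\beta w_j)=(p_j,0)+z_j^{l-1}-z_j^l .$$
This is (3.8), and the mean of the cycle is $(x_j,0)$. The response is monotone, so the last assertion follows. □

For $m=2$ the class is $\mathcal M_0$, so forced two-cycles are governed by a convex potential. By Lemma 2.4(iii), each further mapping enlarges the class strictly. This measures exactly, for forced proximal cycles, the loss of variational structure first exhibited in [5].

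**Corollary 3.4.** *Let $0<\sigma<L$. Let $B$ be an $L$-Lipschitz mapping on a subset of $H$ with $\langle Bx-By,x-y\rangle\ge\sigma\|x-y\|^2$, and let $h$ be proper, lower semicontinuous and convex.*

(i) *If $\sin(\pi/m)\le\sigma/L$ and $m\ge2$, then $B+\partial h$ lies in the response of an $m$-cycle relation.*

(ii) *If $4(1-\sigma^2/L^2)<s<4$, then every bounded part of $B+\partial h$ lies in the response of a potential system with step sum $s$.*

*For $H=\mathbb R^2$, neither the condition on $m$ nor the lower bound on $s$ can be weakened.*

*Proof.* The mapping $I-\sigma L^{-2}B$ is $\kappa$-Lipschitz with $\kappa=\sqrt{1-\sigma^2/L^2}$. By Lemma 2.2(ii), (iii), $B+\partial h\in\mathcal M_\kappa$, so Theorems 3.2 and 3.3 apply. For sharpness take $h=0$ and $Bz=Le^{i\alpha}z$ on the disc. Use Lemma 2.4(iii) with the necessity parts of the two theorems, and use the proof of Theorem 3.2(iii) at the endpoint. □

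The flow with $\tau=0$ in Lemma 2.4 shows that, for $n\ge3$, the members of $\mathcal M_{\sin(\pi/n)}$ are $n$-cyclically monotone. The converse fails in a strong sense.

**Proposition 3.5.** *For every $n\ge2$ and $\kappa<1$, there is a finite relation in a Euclidean space that is not in $\mathcal M_\kappa$, although all its subsets with at most $n$ points are cyclically monotone.*

*Proof.* We use a random Cayley graph, as in [2]. Let $\ell>n$ be a large prime and $D=\lceil\log^2\ell\rceil$. Choose $\gamma_1,\dots,\gamma_D$ independently and uniformly in $\mathbb Z_\ell$.

Every nonempty sum of at most $n$ of them, with repetitions allowed, is uniformly distributed. So the probability that some such sum vanishes is at most $nD^n/\ell$. For $l\ne0$, Hoeffding's inequality for the real and imaginary parts gives
$$\Pr\Big(\Big|\frac1D\sum_re^{-2\pi il\gamma_r/\ell}\Big|>\cos\alpha\Big)\le4e^{-D\cos^2\alpha/4}.$$
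For large $\ell$ we can therefore avoid all these events. The flow $\mu_{jk}=D^{-1}\#\{r:k=j+\gamma_r\}$ then has no directed cycle of length at most $n$, and it is $\kappa$-admissible by Lemma 2.4(i).

Let $(x_j)$ be the standard basis of $\mathbb R^\ell$. Choose $p_j$ so that, for $k\ne j$, the number $\langle p_j,x_j-x_k\rangle$ equals $-1$ if $\mu_{jk}>0$ and equals $n$ otherwise. A cycle through between $2$ and $n$ distinct points contains a pair of the second kind, so its sum is positive. However, $[p,x]_\mu=-\ell<0$. □

We return to the minimum norm problem of [14]. The constant $\kappa=\sqrt s/2$ now governs a concrete scheme. As with (1.1), the scheme is implicit, but each step is a strongly convex minimization problem.

**Theorem 3.6.** *Consider a potential system with $\eta<2\zeta$ and $\xi<2\delta$. Let $N:H\to H$ be nonexpansive, with $I-N=\nabla h$ for a convex function $h$; for example, $N$ may be a projection or a proximal mapping. Assume $\Gamma=Fix(N)\cap\Omega\ne\emptyset$. For any $e^0\in H$, define*

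$$
\begin{cases}
(x^n,y^n)=\displaystyle\operatorname*{arg\,min}_{x,y\in C}\Big\{\xi g(x)+\eta f(y)+h(x)+\tfrac12\|x-y+e^n\|^2+\tfrac{t_n}2\|x\|^2\Big\},\\[2mm]
e^{n+1}=\eta Fy^n-\xi Gx^n,
\end{cases}\tag{3.9}
$$

*where $t_n>0$, $t_n\to0$, and $t_{n+1}\ge qt_n$ for some $q>s/4$. Then $x^n$ converges strongly to the minimum norm element $x^*$ of $\Gamma$, and*
$$\|x^n-Ux^n\|+\|x^n-Nx^n\|=O(\sqrt{t_n}).$$

*Proof.* In this range $I-\eta F$, $I-\xi G$ and $U$ are nonexpansive [10]. So $\Gamma$ is closed and convex, and $x^*$ exists. Put
$$u^n=\eta Fy^n,\qquad v^n=\xi Gx^n,\qquad d^n=x^n-y^n,\qquad k^n=x^n-Nx^n .$$
The optimality conditions for (3.9) are

$$\langle v^n+d^n+e^n+k^n+t_nx^n,\ z-x^n\rangle\ge0,\qquad\langle u^n-d^n-e^n,\ z-y^n\rangle\ge0,\qquad\forall z\in C.\tag{3.10}$$

Let $y^*=P_C(x^*-\xi Gx^*)$, define $u^*,v^*,d^*$ in the same way, and put $e^*=u^*-v^*$. Then (SVI) says that the starred quantities satisfy (3.10) with $k=0$ and $t=0$. Test each system at the solution of the other and add. With $\Delta$ denoting the difference from the starred value, we get
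$$t_n\langle x^n,\Delta x\rangle+\langle k^n,\Delta x\rangle+\langle\Delta u,\Delta y\rangle+\langle\Delta v,\Delta x\rangle\le-\langle\Delta d+e^n-e^*,\Delta d\rangle\le\tfrac14\|e^n-e^*\|^2 .$$
By Lemma 2.1(iii), (iv) and the inequality $\|\Delta u\|^2/a+\|\Delta v\|^2/b\ge\|\Delta u-\Delta v\|^2/s$,

$$t_n\langle x^n,x^n-x^*\rangle+\tfrac12\|k^n\|^2+\tfrac1s\|e^{n+1}-e^*\|^2\le\tfrac14\|e^n-e^*\|^2.\tag{3.11}$$

Put $r_n=\|e^n-e^*\|^2/(4t_n)$ and $\lambda=4q/s>1$. Then

$$\langle x^n,x^n-x^*\rangle+\lambda r_{n+1}\le r_n.\tag{3.12}$$

The first term is at least $-\|x^*\|^2/4$. So $(r_n)$ is bounded, and by (3.12) so is $(x^n)$. Now (3.11) shows that $k^n$ and $\rho^n=e^{n+1}-e^n$ are $O(\sqrt{t_n})$.

Conditions (3.10) can be rewritten as
$$x^n=P_C(y^n-u^n+\rho^n-k^n-t_nx^n),\qquad y^n=P_C(x^n-v^n-\rho^n).$$
Hence
$$\|x^n-Ux^n\|\le2\|\rho^n\|+\|k^n\|+t_n\|x^n\|=O(\sqrt{t_n}).$$
By Lemma 2.1(iv), every weak cluster point of $(x^n)$ lies in $\Gamma$. Since $x^*=P_\Gamma0$, the numbers $\varepsilon_n=\langle x^*,x^*-x^n\rangle$ satisfy $\limsup\varepsilon_n\le0$. Finally, (3.12) reads
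$$\|x^n-x^*\|^2+\lambda r_{n+1}\le r_n+\varepsilon_n .$$
This gives $\lambda\limsup r_n\le\limsup r_n$, so $r_n\to0$. The same inequality then yields $x^n\to x^*$. □
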